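\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Rc}{\mathcal{R}_c}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\fin}{\hfill$\nabla$}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of Proposition \ref{#1}:}}\ }

\begin{document}
\title{The Average Cost of Near-Minimax $\Hi$ Estimation:\\ The Sharp Constant $4/\pi^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, limits are established for the method of Corr\^ea and L\'opez-Flores, in which the average cost of a causal, linear, time-invariant estimator is minimized while its worst-case cost is kept within a factor $1+\alpha$ of the minimax value. Let $P(\alpha)$ be the supremum, over all problem data of given dimensions, of the ratio between the constrained and the unconstrained optimal average costs. For nominal $\Hi$ estimation with separate signal and noise balls, it is shown that
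$$1+\kappa\Big(\frac{4}{\pi^2\alpha}-\frac25\Big)\ \le\ P(\alpha)\ \le\ 1+\kappa\,\frac{4}{\pi^2\alpha}\qquad\text{for all }\alpha>0,$$
where $\kappa$ is an explicit function of the dimensions, equal to $2$ in the scalar case. The same bounds hold, with another $\kappa$, for robust $\Hi$ estimation of a scalar source, and with $\kappa=1$ for the usual $\Hi$ norm. The lower bounds come from first-order channels. As a by-product, the factor $1+1/\alpha$ in the joint-norm Nehari theorem of Kaftal, Larson and Weiss is lowered to $1+4/(\pi^2\alpha)$ for matrix functions of every size, and $4/\pi^2$ is shown to be the best coefficient. In contrast, $P(\alpha)$ is infinite for mean-squared estimation over $\Ht$ balls of channels, and for the relaxed robust $\Hi$ constraint used by Corr\^ea and L\'opez-Flores.
\end{abstract}

\section*{Notation}
\begin{itemize}\itemsep0pt
\item $z=e^{-j\theta}$ is the unit delay, so that causal, stable systems are analytic in the unit disc.
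\item $\Rc^{p\times m}$ -- the real-rational $p\times m$ matrices without poles in $|z|\le1$. Sizes are often omitted.
\item $\Ht$, $\Hi$ -- the Hardy spaces of the disc. $\Cp=\{s:\re s>0\}$.
\item $\|M\|$, $\|M\|_F$ -- the spectral (for vectors, Euclidean) and Frobenius norms. $\re M=(M+M^*)/2$.
\item $\oint F=(2\pi)^{-1}\int_{-\pi}^{\pi}F(e^{-j\theta})\,d\theta$,\ \ $\|F\|_2^2=\oint\|F\|_F^2$,\ \ $\|F\|_\infty=\operatorname{ess\,sup}_{|z|=1}\|F(z)\|$.
\item $c=4/\pi^2=0.4052\ldots$
\end{itemize}

\section{Introduction}

An estimator designed for the least favourable point of an uncertainty set may perform poorly over most of that set. Corr\^ea and L\'opez-Flores [1] addressed this difficulty by defining average costs over balls of signals and of channel frequency-responses. They minimize such a cost over estimators whose worst-case error is at most $1+\alpha$ times the minimax value. For estimators with fixed poles they convert these ``a/w'' problems into semidefinite programs, and their examples show useful gains for $\alpha$ of about $0.1$. The question considered here is how much the slack $\alpha$ can be \emph{guaranteed} to buy: how close to the unconstrained optimal average cost can one always get?

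When the worst case is an ordinary $\Hi$ norm, the a/w problem is one of mixed $\Ht/\Hi$ estimation [2], [3]. For the corresponding control problem, the optimal solution is known to be irrational when the constraint is active [4]. It has been characterized in the frequency domain [5], and its cost has been bounded in terms of the costs of other solutions [6]. A bound free of problem data comes from operator theory. Kaftal, Larson and Weiss [7] showed that a Nehari problem has a solution whose squared $L_\infty$ and $L_2$ errors are within the factors
\begin{equation}\label{klw}
1+\alpha\qquad\text{and}\qquad 1+1/\alpha
\end{equation}
of their respective minima. Foias and Frazho [8] extended this by commutant lifting, and the central solution was analysed further in [9]. Data-dependent refinements are given in [10], and versions for other pairs of norms in [11], [12]. As far as the author is aware, the best coefficient of $1/\alpha$ in (\ref{klw}), over all solutions, has not been determined, even for scalar functions. Moreover, (\ref{klw}) does not cover the criteria of [1], in which signal, noise and channel range over separate balls. Enclosing the signal and noise balls in a single one can already double the worst-case cost, which exhausts any slack $\alpha\le1$.

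It is shown here that the best coefficient in (\ref{klw}) is $4/\pi^2$, for matrices of every size (Proposition \ref{p:neh}). For the nominal $\Hi$ problem of [1], the best coefficient is found in all dimensions. For the robust $\Hi$ problem, it is bounded in all dimensions and found when the source is scalar (Proposition \ref{p:main}). When all signals are scalar, these two coefficients are $8/\pi^2$ and $12/\pi^2$. It is also shown that no data-independent guarantee exists for the robust $\Ht$ problem of [1]. Finally, two devices used in [1] for tractability, namely fixing the poles at those of the minimax estimator and relaxing the channel uncertainty, can each cost an unbounded factor.

The upper bounds are obtained by blending a near-minimax estimator with a Wiener estimator through a causal, matrix-valued cut-off filter. Analytic cut-offs built from a weight and its harmonic conjugate are a familiar tool in the work of Bourgain and Kislyakov (see [13], [14]). The use of half-plane majorants and subordination to obtain sharp constants for conjugate functions goes back to Pichorides [15] and Davis [16]. The new ingredients are the extremal cut-off and a trace inequality showing that it loses nothing on matrix arguments.

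The problems are stated in Section 2 and the blending filter is constructed in Section 3. Section 4 contains the upper bounds and the matching examples, and Section 5 the cases of unbounded loss. Proofs are collected in the Appendix.

\section{Background and Problem Formulation}

A signal of dimension $m_y$ passes through a channel with nominal response $H_0\in\Rc^{m_v\times m_y}$ and is observed in additive noise. An estimator $G\in\Rc^{m_e\times m_v}$ is to reproduce the response of a reference filter $H_I\in\Rc^{m_e\times m_y}$, $H_I\ne0$, to that signal. The radii $\gamma_y,\gamma_v,\gamma_H$ are positive. The square weights $W_y,W_v,W_H$ and their inverses belong to $\Rc$.

\subsection{Nominal $\Hi$ Estimation}

Let
$$A_y=\gamma_y(H_I-GH_0)W_y^{-1},\qquad A_v=\gamma_vGW_v^{-1}.$$
Throughout, the normalized signal $y\in\Rc^{m_y}$ and noise $v\in\Rc^{m_v}$ range over $\|y\|_2\le1$, $\|v\|_2\le1$. The worst-case and average costs of [1, Subsections 2.2 and 3.2] are
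\begin{equation}
\J^n(G)=\sup_{y,v}\|A_yy+A_vv\|_2^2,\qquad \eta^n(G)=\frac{\|A_y\|_2^2}{m_y}+\frac{\|A_v\|_2^2}{m_v}.
\end{equation}
The standard pair of costs, which corresponds to a single ball, is also considered:
\begin{equation}
\J^s(G)=\|[A_y\ \ A_v]\|_\infty^2,\qquad \eta^s(G)=\|A_y\|_2^2+\|A_v\|_2^2 .
\end{equation}

\subsection{Robust $\Hi$ Estimation}

Here the channel is $H_0+\gamma_H\Delta W_H^{-1}$, where $\Delta\in\Rc^{m_v\times m_y}$ ranges over $\|\Delta\|_\infty\le1$. With $V=\gamma_H\gamma_y(W_yW_H)^{-1}$, the costs of [1, Subsections 2.3 and 3.3] are
\begin{equation}
\J^r(G)=\sup_{y,v,\Delta}\|(A_y-G\Delta V)y+A_vv\|_2^2,\qquad
\eta^r(G)=\eta^n(G)+\frac{1}{m_ym_v}\oint\|G\|_F^2\|V\|_F^2 .
\end{equation}
For computation, $\J^r$ is replaced in [1] by the upper bound
\begin{equation}\label{relax}
\J^a(G)=\sup\big\{\|A_yy+A_vv-Gw\|_2^2:\ \|y\|_2\le1,\ \|v\|_2\le1,\ w\in\Rc^{m_v},\ \|w\|_2\le\|Vy\|_2\big\}.
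\end{equation}
The following standard fact allows the worst-case costs to be tested at one frequency.

\begin{proposition}\label{p:point}
Let $|z_0|=1$, let $y_0,v_0,d_1,d_2$ be complex unit vectors of the appropriate sizes, and let $\Delta_0=d_1d_2^{\mathrm T}$. With all frequency-responses evaluated at $z_0$,
$$\|A_yy_0+A_vv_0\|^2\le\J^n(G),\qquad \|(A_y-G\Delta_0V)y_0+A_vv_0\|^2\le\J^r(G).$$
\fin
\end{proposition}

\subsection{Robust $\Ht$ Estimation}

Only a scalar instance of this problem is needed. Let $H_I=1$, let the signal and noise be white with variances $1$ and $\sigma^2$, and let the channel be $H_0+X$, where $X\in\Rc$ and $\|X\|_2\le\gamma$. The costs of [1, Subsections 2.1 and 3.1] are then
\begin{equation}
\J^h(G)=\sup_X\|1-G(H_0+X)\|_2^2+\sigma^2\|G\|_2^2,\qquad
\eta^h(G)=\|1-GH_0\|_2^2+(\sigma^2+\gamma^2)\|G\|_2^2 .
\end{equation}

\subsection{The Price of a Worst-Case Constraint}

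For a pair of costs $(\J,\eta)$, and with $G$ ranging over the whole of $\Rc^{m_e\times m_v}$, let
$$\J_o=\inf_G\J(G),\qquad \eta_o=\inf_G\eta(G),\qquad \eta_\alpha=\inf\{\eta(G):\J(G)\le(1+\alpha)\J_o\}.$$
Both $\J_o$ and $\eta_o$ are positive, since $G$ and $H_I-GH_0$ cannot both tend to zero in $\Ht$. For fixed dimensions $(m_e,m_y,m_v)$, the \emph{price} of the constraint is
\begin{equation}
P(\alpha)=\sup\ \eta_\alpha/\eta_o ,
\end{equation}
the supremum being over all frequency-responses, weights and radii. The prices for the pairs above are denoted by $P^s$, $P^n$, $P^r$ and $P^h$, and that for $(\J^a,\eta^r)$ by $P^a$.

\section{Blending Two Estimators}

Given estimators $G_0$ and $G_1$, a causal filter $\Phi$ is sought such that $\Phi G_0+(I-\Phi)G_1$ has nearly the worst-case cost of $G_0$, and an average cost bounded by a multiple of that of $G_1$. The filter should be close to $I$ at frequencies where $G_1$ performs badly, and as small as causality permits elsewhere.

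\subsection{A Scalar Cut-Off Function}

Let $\omega(t)=\min(1,|t|)$ and, for $s\in\Cp$,
\begin{equation}\label{defs}
\Psi(s)=\exp\Big\{\frac2\pi\int_0^1\frac{s\log t}{s^2+t^2}\,dt\Big\},\qquad
K(s)=\frac2\pi\int_0^\infty\frac{s\,\omega(t)^2}{s^2+t^2}\,dt .
\end{equation}
Both functions are analytic, and real on the positive axis. Moreover, $\log|\Psi|$ and $\re K$ are the Poisson integrals of $\log\omega$ and $\omega^2$, so that $|\Psi|<1$ and $\re K>0$ in $\Cp$.

\begin{proposition}\label{p:scalar}
The functions $\Psi$, $\Psi(s)/s$ and $K$ extend continuously to the closed half-plane, including $\infty$, with $|\Psi(jt)|^2=\re K(jt)=\omega(t)^2$. For $s\in\Cp$ and $x>0$,

\smallskip\noindent
\emph{\textbf{(a)}} $\re\dfrac{1+\Psi(s)}{1-\Psi(s)}\ge\pi\re s$,\qquad
\emph{\textbf{(b)}} $0<K(x)<\dfrac{4x}{\pi}$,\qquad
\emph{\textbf{(c)}} $\dfrac4\pi|1-\Psi(s)|\le\Big|\dfrac{K(s)}{s}\Big|$.\fin
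\end{proposition}

\subsection{Matrix Cut-Off Filters}

A square matrix $S$ with $\re S>0$ has its spectrum in $\Cp$, so that $\Psi(S)$ and $K(S)$ are defined. The next proposition is the central step. The matrix $S$ is not assumed to be normal.

\begin{proposition}\label{p:matrix}
Let $Q=\re S>0$ and $Y=\Psi(S)$. Then

\smallskip\noindent
\emph{\textbf{(a)}} $YY^*+\pi(I-Y)Q(I-Y)^*\le I$,

\smallskip\noindent
\emph{\textbf{(b)}} $\tr\big\{YY^*+(4/\pi)(I-Y)Q(I-Y)^*\big\}\le\re\tr K(S)$.\fin
\end{proposition}

When $S$ is an analytic function of $z$, the right-hand side of (b) is harmonic, and its average over the circle can be read off at $z=0$. This leads to the required filter.

\begin{proposition}\label{p:blend}
Let $T_0\in L_\infty$ and $T_1\in L_2$ be matrix functions of the same size on the unit circle, and let $\delta>0$. There is a square $\Phi\in\Hi$ such that $T=\Phi T_0+(I-\Phi)T_1$ satisfies
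\begin{equation}\label{blend}
T^*T\le T_0^*T_0+\delta I\ \ \text{a.e.},\qquad
\|T\|_2^2\le\Big(1+\frac{c\,\|T_0\|_\infty^2}{\delta}\Big)\|T_1\|_2^2 .
\end{equation}
If $T_1T_1^*$ agrees with a real-rational function without poles on the circle, then $\Phi$ can be taken analytic in a neighbourhood of the closed disc, with real Taylor coefficients.\fin
\end{proposition}

\begin{remark}\label{r:rat}
A simpler filter gives \emph{(\ref{blend})} with $1/2$ in place of $c$. Let $B=T_1T_1^*/\delta=\sum_kB_kz^k$, $U=B_0+2\sum_{k\ge1}B_kz^k$ and $\Phi=U(2I+U)^{-1}$. Multiplying out shows that, on the circle,
$$\Phi\Phi^*+(I-\Phi)B(I-\Phi)^*\le I,\qquad \Phi\Phi^*+\tfrac12(I-\Phi)B(I-\Phi)^*=\re\Phi,$$
while $\tr\Phi(0)\le\frac12\tr B_0$. The last part of the proof of Proposition \emph{\ref{p:blend}} then applies. This $\Phi$ is rational whenever $B$ is.\fin
\end{remark}

\section{The Price of Near-Minimax $\Hi$ Estimation}

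Define
\begin{equation}
\kappa^s=1,\qquad \kappa^n=\frac{m_y+m_v}{\min(m_y,m_v)},\qquad
\kappa^r=\frac{(m_y+m_v+m_ym_v)(m_y+m_v-1)}{m_ym_v}.
\end{equation}
For a scalar source ($m_y=1$), $\kappa^r=1+2m_v$.

\subsection{Upper Bounds}

In each of the three problems, the average cost is the squared $L_2$ norm of an error matrix, and blending the estimators blends their error matrices. Proposition \ref{p:blend} therefore gives the following bound.

\begin{proposition}\label{p:upper}
For $i\in\{s,n,r\}$, all dimensions and all $\alpha>0$,\ \ $P^i(\alpha)\le1+\kappa^ic/\alpha$.\fin
\end{proposition}

\subsection{Extremal Examples}

The lower bounds rest on an interpolation problem with one node. For $0<r<1$, let
\begin{equation}
\mu(r,\alpha)=\inf\Big\{\frac{\|f\|_2^2}{1-r^2}:\ f\in\Hi\text{ scalar},\ f(r)=1,\ \|f\|_\infty^2\le1+\alpha\Big\}.
\end{equation}
Without the bound on $\|f\|_\infty$, the infimum equals $1$ and is attained by
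\begin{equation}\label{kern}
k(z)=\frac{1-r^2}{1-rz}.
\end{equation}

\begin{proposition}\label{p:one}
For all $\alpha>0$,\ \ $\liminf_{r\to1}\mu(r,\alpha)\ge c/\alpha+3/5$.\fin
\end{proposition}

This problem is now embedded in the estimation set-up. For the pairs $n$ and $r$, let
$$p=1/\kappa^i\le1/2,\qquad q=1-p,\qquad d=1-pk.$$
The only zero of $d$ is $(1-p(1-r^2))/r\ge(1+r^2)/(2r)>1$, so that $1/d\in\Rc$. Take identity weights, $\gamma_y=1$, and the data of Table 1. In higher dimensions, the listed $H_I$ and $H_0$ occupy the $(1,1)$ entries and all other entries are zero. Every channel in the table has order one.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Costs & $H_I$ & $H_0$ & Radii\\ \hline
$(\J^s,\eta^s)$ & $1$ & $1-k$ & $\gamma_v=1-r^2$\\
$(\J^n,\eta^n)$, $m_y\le m_v$ & $1$ & $(1-rz)d$ & $\gamma_v=q(1-r^2)$\\
$(\J^n,\eta^n)$, $m_y>m_v$ & $qk/d$ & $qk/d$ & $\gamma_v=1$\\
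$(\J^r,\eta^r)$, $m_y=1$ & $1$ & $(1-rz)d$ & $\gamma_v=\gamma_H=q(1-r^2)/2$
\end{tabular}

\smallskip
Table 1: Data for the lower bounds.
\end{center}

\begin{proposition}\label{p:lower}
For the first row of Table \emph{1}, $\eta_\alpha/\eta_o\ge\mu(r,\alpha)/(2-r^2)$. For the other rows, $\eta_\alpha/\eta_o\ge1+\kappa^i(\mu(r,\alpha)-1)$.\fin
\end{proposition}

\subsection{Sharp Constants}

Combining Propositions \ref{p:upper} -- \ref{p:lower} and letting $r\to1$ gives the main result.

\begin{proposition}\label{p:main}
Let $i\in\{s,n\}$ with arbitrary dimensions, or let $i=r$ with $m_y=1$. For all $\alpha>0$,
$$1+\kappa^i\Big(\frac{4}{\pi^2\alpha}-\frac25\Big)\ \le\ P^i(\alpha)\ \le\ 1+\kappa^i\,\frac{4}{\pi^2\alpha}.$$
In particular, $\alpha P^i(\alpha)\to4\kappa^i/\pi^2$ as $\alpha\to0$, and $4\kappa^i/\pi^2$ is the least $C$ such that $P^i(\alpha)\le1+C/\alpha$ for all $\alpha>0$.\fin
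\end{proposition}

\begin{remark}
For scalar signals and $\alpha=0.1$, the prices $P^s$, $P^n$ and $P^r$ lie in $[4.65,\,5.06]$, $[8.30,\,9.11]$ and $[11.95,\,13.16]$, respectively. The second factor in \emph{(\ref{klw})}, which is to be compared with $P^s$, equals $11$.\fin
\end{remark}

The same arguments give the sharp form of (\ref{klw}), with no rationality assumption.

\begin{proposition}\label{p:neh}
Let $F\in L_\infty$ be a matrix function of any size, let $d_\infty=\inf_{H\in\Hi}\|F-H\|_\infty$ and let $d_2=\inf_{H\in\Ht}\|F-H\|_2$. For every $\alpha>0$ there is $H\in\Hi$ such that
$$\|F-H\|_\infty^2\le(1+\alpha)\,d_\infty^2,\qquad \|F-H\|_2^2\le\Big(1+\frac{4}{\pi^2\alpha}\Big)d_2^2 .$$
The statement fails if $4/\pi^2$ is replaced by any smaller constant, even for scalar rational $F$ of degree one.\fin
\end{proposition}

\section{Formulations with Unbounded Loss}

In this section all signals are scalar, $\alpha>0$ is fixed and, in the $\Hi$ problems, $\gamma_y=W_y=W_v=1$.

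\subsection{Estimators with Fixed Poles}

In [1], the a/w estimator inherits the state and input matrices of a minimal realization of an approximately minimax estimator. If the exact minimax estimator is used for this purpose, the guarantee of Proposition \ref{p:upper} can be lost entirely.

\begin{proposition}\label{p:poles}
Let $H_I=1$, $H_0=1-z$ and $\gamma_v=\varepsilon\in(0,1)$. The only minimizer of $\J^n$ is $G=0$, so that the class derived from it consists of the constant gains. Every constant gain has $\eta^n\ge1/2$, whereas $\eta_\alpha\le(1+2c/\alpha)\,\varepsilon$.\fin
\end{proposition}

\subsection{The Relaxed Robust Constraint}

The relaxation (\ref{relax}) may give the correct minimax value and still exclude every estimator with a small average cost.

\begin{proposition}\label{p:relax}
Let $H_I=H_0=1$, $\gamma_v=\varepsilon$, $\gamma_H=\varepsilon^3$ and $W_H=1-(1-\varepsilon^4)z$, where $0<\varepsilon<(1+\alpha)^{-1/2}$. Both $\J^r$ and $\J^a$ have minimum value $1$. The infimum of $\eta^r$ is at most $2(1+3c/\alpha)\,\varepsilon^2$ under the constraint $\J^r\le1+\alpha$, and at least $(1-\varepsilon\sqrt{1+\alpha})^2$ under the constraint $\J^a\le1+\alpha$. Hence $P^a(\alpha)=\infty$.\fin
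\end{proposition}

\subsection{$\Ht$ Balls of Channels}

In the robust $\Ht$ problem the loss is unbounded even for the exact constraint and unrestricted estimators in $\Rc$.

\begin{proposition}\label{p:h2}
Let $H_0=1-(1-\varepsilon^3)z$ and $\sigma=\gamma=\varepsilon^3$, where $0<\varepsilon\le1/(4\sqrt{5(1+\alpha)})$. For the pair $(\J^h,\eta^h)$,
$$\frac{\eta_\alpha}{\eta_o}\ge\frac{1}{32\,\varepsilon\sqrt{5(1+\alpha)}}.$$
Hence $P^h(\alpha)=\infty$.\fin
\end{proposition}

\section{Concluding Remarks}

For the nominal and the exact robust $\Hi$ criteria of [1], a slack $\alpha$ in worst-case cost always allows an average cost arbitrarily close to, or below, $1+4\kappa/(\pi^2\alpha)$ times the optimum. The factor does not depend on the order of the channel, the weights or the radii. In the nominal problem, and in the robust problem with a scalar source, first-order channels show that it cannot be lowered by more than $2\kappa/5$.

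Several questions remain open. The exact value of $P(\alpha)$ within this additive gap is not determined here, nor is the best robust coefficient for $m_y>1$. The proof gives no bound on the estimator order needed to approach the sharp constant, although Remark \ref{r:rat} provides an explicit rational filter with the constant $1/2$. Nonlinear and time-varying estimators have not been considered.

\section{References}
\begin{itemize}\itemsep0pt
\item[{[1]}] G. O. Corr\^ea \& M. M. L\'opez-Flores, ``Robust linear estimation with non-parametric uncertainty: average and worst-case performance (full version)'', arXiv:2007.15090, 2020.
\item[{[2]}] D. S. Bernstein \& W. M. Haddad, ``Steady-state Kalman filtering with an $H_\infty$ error bound'', \emph{Syst. Control Lett.}, vol. 12, pp. 9-16, 1989.
\item[{[3]}] B. Halder, B. Hassibi \& T. Kailath, ``Mixed $H^2/H^\infty$ estimation: preliminary analytic characterization and a numerical solution'', \emph{Proc. IFAC World Congress}, 1996.
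\item[{[4]}] A. Megretski, ``On the order of optimal controllers in the mixed $H_2/H_\infty$ control'', \emph{Proc. IEEE Conf. Decision and Control}, 1994.
\item[{[5]}] V. Malik, T. Kargin, J. Hajar \& B. Hassibi, ``Optimal infinite-horizon mixed $H_2/H_\infty$ control'', arXiv:2409.20020, 2024.
\item[{[6]}] B. Hassibi \& T. Kailath, ``Upper bounds for mixed $H^2/H^\infty$ control'', \emph{Proc. IEEE Conf. Decision and Control}, 1998.
\item[{[7]}] V. Kaftal, D. Larson \& G. Weiss, ``Quasitriangular subalgebras of semifinite von Neumann algebras are closed'', \emph{J. Funct. Anal.}, vol. 107, pp. 387-401, 1992.
\item[{[8]}] C. Foias \& A. E. Frazho, ``Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization'', \emph{SIAM J. Math. Anal.}, vol. 23, pp. 984-994, 1992.
\item[{[9]}] C. Foias, A. E. Frazho \& W. S. Li, ``The exact $H^2$ estimate for the central $H^\infty$ interpolant'', \emph{Oper. Theory Adv. Appl.}, vol. 64, Birkh\"auser, 1993.
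\item[{[10]}] M. Bakonyi, V. G. Kaftal, G. Weiss \& H. J. Woerdeman, ``Bounds for operator/Hilbert-Schmidt norm minimization using entropy'', \emph{Indiana Univ. Math. J.}, vol. 46, pp. 405-425, 1997.
\item[{[11]}] G. Pisier, ``Interpolation between $H^p$ spaces and non-commutative generalizations, I'', \emph{Pacific J. Math.}, vol. 155, pp. 341-368, 1992.
\item[{[12]}] H. Moyart, ``Uniform K-closedness in noncommutative $L_p$-spaces'', arXiv:2603.16793, 2026.
\item[{[13]}] J. Bourgain, ``New Banach space properties of the disc algebra and $H^\infty$'', \emph{Acta Math.}, vol. 152, pp. 1-48, 1984.
\item[{[14]}] S. Kislyakov \& N. Kruglyak, \emph{Extremal Problems in Interpolation Theory, Whitney-Besicovitch Coverings, and Singular Integrals}, Birkh\"auser, 2013.
\item[{[15]}] S. K. Pichorides, ``On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov'', \emph{Studia Math.}, vol. 44, pp. 165-179, 1972.
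\item[{[16]}] B. Davis, ``On the weak type $(1,1)$ inequality for conjugate functions'', \emph{Proc. Amer. Math. Soc.}, vol. 44, pp. 307-311, 1974.
\item[{[17]}] J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\item[{[18]}] J. von Neumann, ``Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes'', \emph{Math. Nachr.}, vol. 4, pp. 258-281, 1951.
\end{itemize}

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Classical Results Used}

Besides basic Hardy space theory [17], two facts are used.

\smallskip\noindent
\emph{Julia's lemma} (see [17]). If $F$ is analytic with $\re F\ge0$ in $\Cp$, and $F(x)/x\to a$ as $x\to+\infty$, then $\re F(s)\ge a\re s$ in $\Cp$.

\smallskip\noindent
\emph{Von Neumann's inequality} ([18], transferred by Cayley transforms). Let $\re S>0$ and let $f$ be analytic in $\Cp$. If $|f|\le1$, then $\|f(S)\|\le1$. If $\re f\ge0$, then $\re f(S)\ge0$.

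\subsection*{Proofs}

\pf{p:point}
By continuity, $z_0$ may be assumed non-real. As $a$ runs from $-1$ to $1$, $(a-z_0)/(1-az_0)$ moves along the unit circle from $-1$ to $1$. Thus the real all-pass functions $\pm1$ and $\pm(a-z)/(1-az)$, $|a|<1$, take every unimodular value at $z_0$. Working entry by entry, each of $y_0,v_0,d_1,d_2$ is therefore the value at $z_0$ of a column in $\Rc$ that has norm one everywhere on the circle. Call these columns $\hat y,\hat v,\hat d_1,\hat d_2$.

Let $f_N$ be the polynomial $\sum_{l<N}\re(z_0^l)z^l$, normalized in $\Ht$. The probability densities $|f_N|^2$ concentrate at $z_0$ and $\bar z_0$. Take $y=\hat yf_N$, $v=\hat vf_N$ and $\Delta=\hat d_1\hat d_2^{\mathrm T}$. Since real-rational functions take conjugate values at $z_0$ and $\bar z_0$, the squared errors converge to the stated left-hand sides.\done

\pf{p:scalar}
Let $\operatorname{Ti}(s)=\sum_{l\ge0}(-1)^ls^{2l+1}/(2l+1)^2$, which converges uniformly for $|s|\le1$. Then
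\begin{equation}\label{Psi}
\Psi(s)=e^{-(2/\pi)\operatorname{Ti}(1/s)}\quad(|s|\ge1),\qquad \Psi(s)=s\,e^{-(2/\pi)\operatorname{Ti}(s)}\quad(|s|\le1).
\end{equation}
The first formula is obtained by expanding (\ref{defs}) in powers of $1/s$. It gives $s\Psi'/\Psi=(2/\pi)\arctan(1/s)=1-(2/\pi)\arctan s$ throughout $\Cp$, and the second follows by integration from $s=1$. Direct integration also gives
\begin{equation}\label{K}
K(s)=1-\frac2\pi\int_0^1\frac{s(1-t^2)}{s^2+t^2}\,dt=\frac2\pi\big[s+(1+s^2)\arctan s\big]-s^2 .
\end{equation}
The continuity assertions follow from (\ref{Psi}) and (\ref{K}), and the boundary values from the Poisson representations. In addition, $s(1-\Psi(s))\to2/\pi$ and $K(s)\to1$ as $s\to\infty$, and $K(s)/s\to4/\pi$ as $s\to0$.

\smallskip\noindent
\textbf{(a)} The function $F=(1+\Psi)/(1-\Psi)$ has positive real part and $F(x)/x\to\pi$, so Julia's lemma applies.

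\smallskip\noindent
\textbf{(b)} By (\ref{defs}), $0<K(x)<(2x/\pi)\int_0^\infty\omega(t)^2t^{-2}dt=4x/\pi$.

\smallskip\noindent
\textbf{(c)} The only zero of $K$ in the closed half-plane is $s=0$. By the limits above,
\begin{equation}\label{Lam}
\Lambda(s)=\frac{4s(1-\Psi(s))}{\pi K(s)}
\end{equation}
is analytic in $\Cp$ and continuous on its closure, including $\infty$. By the maximum principle and conjugate symmetry, it suffices to show that $|\Lambda(jt)|\le1$ for $t>0$. For $0\le t\le1$, write $\operatorname{Ti}(jt)=j\chi(t)$, where
$$\chi(t)=\sum_{l\ge0}\frac{t^{2l+1}}{(2l+1)^2},\qquad t+\frac{t^3}{9}\le\chi(t)\le\frac{\pi^2t}{8}.$$

If $t\ge1$, then $|1-\Psi(jt)|\le(2/\pi)\chi(1/t)\le\pi/(4t)$ and $|K(jt)|\ge\re K(jt)=1$. Hence $|\Lambda(jt)|\le1$.

Now let $0<t<1$ and $u=t^2$. By (\ref{Psi}), $|1-\Psi(jt)|^2=1+u-2t\sin(2\chi(t)/\pi)$. Put $x=(2/\pi)(t+t^3/9)$, so that $x\le2\chi(t)/\pi\le\pi/4$. Since $(c/6)(10/9)^3<1/9$,
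$$\sin(2\chi(t)/\pi)\ \ge\ x-x^3/6\ \ge\ 2t/\pi .$$
Therefore
\begin{equation}\label{e1}
4|1-\Psi(jt)|^2\le4-(16/\pi-4)\,u .
\end{equation}
On the other hand, (\ref{K}) gives
$$\frac{\pi K(jt)}{2t}=\frac{\pi t}{2}+j(2-D),\qquad D=1-\frac{1-t^2}{t}\operatorname{artanh}t=\sum_{l\ge1}\frac{2u^l}{4l^2-1}.$$
The coefficients of this series sum to one, so $D\le2u/3+u^2/3\le1$. It follows that
$$(2-D)^2\ge4-\tfrac83u-\tfrac49u^2(2-u)\ge4-\tfrac{28}{9}u,$$
and hence
\begin{equation}\label{e2}
\Big|\frac{\pi K(jt)}{2t}\Big|^2\ge4-\Big(\frac{28}{9}-\frac{\pi^2}{4}\Big)u .
\end{equation}
As $28/9-\pi^2/4<1<16/\pi-4$, (\ref{e1}) and (\ref{e2}) give $|\Lambda(jt)|\le1$.\done

\pf{p:matrix}
\textbf{(a)} The spectrum of $Y$ lies in the open unit disc, so $I-Y$ is invertible. By Proposition \ref{p:scalar}(a), von Neumann's inequality applies to $(1+\Psi(s))/(1-\Psi(s))-\pi s$. It yields
$$\pi Q\le\re\{(I-Y)^{-1}(I+Y)\}=(I-Y)^{-1}(I-YY^*)(I-Y^*)^{-1},$$
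which is (a).

\smallskip\noindent
\textbf{(b)} All integrals in this proof are over $t\in\mathbb{R}$. Let $R_t=(S-jtI)^{-1}$ and
$$N_t=\frac{1}{2\pi}(R_t+R_t^*)=\frac1\pi R_tQR_t^* .$$
Let $f$ be analytic in $\Cp$, and bounded and continuous on its closure. The function $f(s)[(S-sI)^{-1}+(S^*+sI)^{-1}]$ is $O(|s|^{-2})$ at infinity, and its second term has no poles in $\Cp$. Closing the contour in $\Cp$ gives $f(S)=\int f(jt)N_t\,dt$. Taking $f=1,\Psi,K$,
$$\int N_t\,dt=I,\qquad\int\Psi(jt)N_t\,dt=Y,\qquad\int|\Psi(jt)|^2N_t\,dt=\re K(S).$$
Consequently, $\re K(S)-YY^*=\int(Y-\Psi(jt)I)N_t(Y-\Psi(jt)I)^*dt$. With $D_t=(Y-\Psi(jt)I)R_t$, this gives
\begin{equation}\label{var}
\tr\{\re K(S)-YY^*\}=\frac1\pi\int\|D_tQ^{1/2}\|_F^2\,dt .
\end{equation}

The right-hand side is now bounded below by testing against $g(t)=\Psi(jt)/(jt)$, for which $\int|g|^2dt=4$. The function $(\Psi(s)/s)(S^*+sI)^{-1}$ is analytic in $\Cp$, continuous up to the boundary and $O(|s|^{-2})$. Hence $\int gR_t^*\,dt=0$ and, taking adjoints, $\int\bar gR_t\,dt=0$. Also $-\overline{g(t)}\Psi(jt)=\omega(t)^2/(jt)$ and $(R_t-R_{-t})/(2jt)=(S^2+t^2I)^{-1}$. Thus
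$$\frac1\pi\int\overline{g(t)}D_t\,dt=\frac1\pi\int\frac{\omega(t)^2}{jt}R_t\,dt=\frac1\pi\int\omega(t)^2(S^2+t^2I)^{-1}dt=K(S)S^{-1}.$$
By the Cauchy--Schwarz inequality and (\ref{var}),
\begin{equation}\label{cs}
\|K(S)S^{-1}Q^{1/2}\|_F^2\le\frac4\pi\tr\{\re K(S)-YY^*\}.
\end{equation}
Finally, $(4/\pi)(I-Y)=\Lambda(S)K(S)S^{-1}$ by (\ref{Lam}), and $\|\Lambda(S)\|\le1$ by Proposition \ref{p:scalar}(c) and von Neumann's inequality. The left-hand side of (\ref{cs}) is therefore at least $(4/\pi)^2\|(I-Y)Q^{1/2}\|_F^2$, which proves (b).\done

\pf{p:blend}
If $T_1=0$, take $\Phi=0$. Otherwise, let $B=T_1T_1^*/\delta\in L_1$ have Fourier series $\sum_lB_lz^l$, so that $B_0\ge0$ and $B_0\ne0$. By Proposition \ref{p:scalar}(b) and $K(0)=0$, a sufficiently small $\varepsilon>0$ satisfies
\begin{equation}\label{eps}
\tr K(\varepsilon I+B_0/\pi)\le c\tr B_0 .
\end{equation}
For $|z|<1$, define
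$$S(z)=\varepsilon I+\frac1\pi\Big(B_0+2\sum_{l\ge1}B_lz^l\Big),\qquad \Phi(z)=\Psi(S(z)).$$
Here $\re S$ is the Poisson integral of $\varepsilon I+B/\pi$. The entries of $S$ are linear combinations of analytic functions with positive real part. Hence $S$ has finite radial limits almost everywhere, and these satisfy $\re S=\varepsilon I+B/\pi$. By von Neumann's inequality, $\Phi$ and $K(S)$ belong to $\Hi$. Their boundary values are obtained by applying $\Psi$ and $K$ to those of $S$.

If $B$ is real-rational without poles on the circle, then $S\in\Rc$ and $\re S>0$ on a slightly larger disc. As $\Psi$ is real on the positive axis, the last assertion of the proposition follows.

Now apply Proposition \ref{p:matrix} on the circle, using $\pi\re S\ge B$. Together with $\oint K(S)=K(S(0))$ and (\ref{eps}), it gives
\begin{equation}\label{two}
\Phi\Phi^*+(I-\Phi)B(I-\Phi)^*\le I\ \ \text{a.e.},\qquad
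\|\Phi\|_2^2+\frac c\delta\|(I-\Phi)T_1\|_2^2\le\frac c\delta\|T_1\|_2^2 .
\end{equation}
The first inequality says that the left factor in
$$T=\begin{bmatrix}\Phi&\ \delta^{-1/2}(I-\Phi)T_1\end{bmatrix}\begin{bmatrix}T_0\\ \delta^{1/2}I\end{bmatrix}$$
is a contraction. Hence $T^*T\le T_0^*T_0+\delta I$. By the triangle and Cauchy--Schwarz inequalities,
$$\|T\|_2^2\le\big(\|T_0\|_\infty\|\Phi\|_2+\|(I-\Phi)T_1\|_2\big)^2
\le\Big(\|T_0\|_\infty^2+\frac\delta c\Big)\Big(\|\Phi\|_2^2+\frac c\delta\|(I-\Phi)T_1\|_2^2\Big).$$
The second inequality in (\ref{two}) now completes (\ref{blend}).\done

\pf{p:upper}
For each pair of costs, a matrix $T(G)$, a set $\mathcal X\subset L_2$ independent of $G$, and numbers $\rho,\nu$ with $\rho\nu=\kappa^i$ are first exhibited such that
\begin{equation}\label{abs}
\eta(G)=\|T(G)\|_2^2,\quad \J(G)=\sup_{x\in\mathcal X}\|T(G)x\|_2^2,\quad \sup_{x\in\mathcal X}\|x\|_2^2\le\rho,\quad \|T(G)\|_\infty^2\le\nu\J(G).
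\end{equation}

\noindent\emph{Standard costs.} Take $T=[A_y\ \ A_v]$, the unit ball for $\mathcal X$, and $\rho=\nu=1$.

\smallskip\noindent\emph{Nominal costs.} Take $T=[A_y/\sqrt{m_y}\ \ A_v/\sqrt{m_v}]$ and $x=(\sqrt{m_y}\,y,\sqrt{m_v}\,v)$, so that $\rho=m_y+m_v$. The product of the two unit balls contains the joint unit ball. Hence $\J^s\le\J^n$, and $\nu=1/\min(m_y,m_v)$ is valid.

\smallskip\noindent\emph{Robust costs.} As $V$ is invertible, $\|V\|_F>0$ on the circle. Take
$$T=\Big[\frac{A_y}{\sqrt{m_y}}\ \ \ \frac{A_v}{\sqrt{m_v}}\ \ \ \frac{\|V\|_F\,G}{\sqrt{m_ym_v}}\Big],\qquad
x=\Big(\sqrt{m_y}\,y,\ \sqrt{m_v}\,v,\ -\sqrt{m_ym_v}\,\frac{\Delta Vy}{\|V\|_F}\Big),$$
so that $\rho=m_y+m_v+m_ym_v$. Fix a frequency and a unit row vector $\xi$. Put $a=\|\xi A_y\|$, $b=\|\xi A_v\|$, $g=\|\xi G\|$ and
$$M=\max_{\|y_0\|=1}\big(|\xi A_yy_0|+g\|Vy_0\|\big).$$
Choosing $v_0$ and $\Delta_0$ in Proposition \ref{p:point} to align the three terms gives $(M+b)^2\le\J^r(G)$. Clearly $a\le M$, and summing over an orthonormal basis of vectors $y_0$ gives $a^2+g^2\|V\|_F^2\le m_yM^2$. Thus
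$$m_ym_v\|\xi T\|^2=(m_v-1)a^2+(a^2+g^2\|V\|_F^2)+m_yb^2\le(m_y+m_v-1)(M^2+b^2).$$
Hence $\nu=(m_y+m_v-1)/(m_ym_v)$ is valid.

\smallskip
In all three cases $T(G)T(G)^*$ is real-rational. Also, $T(G)=T(0)+GZ$ for a bounded matrix function $Z$ independent of $G$. This formula and the first two relations in (\ref{abs}) extend $T$, $\eta$ and $\J$ to $G\in\Hi$, continuously in the uniform norm, and
$$T(\Phi G_0+(I-\Phi)G_1)=\Phi\,T(G_0)+(I-\Phi)\,T(G_1).$$

Let $0<\varepsilon<\alpha/2$. Choose $G_0,G_1\in\Rc$ with $\J(G_0)\le(1+\varepsilon)\J_o$ and $\eta(G_1)\le(1+\varepsilon)\eta_o$. Apply Proposition \ref{p:blend} to $T(G_0)$ and $T(G_1)$ with $\delta=(\alpha-2\varepsilon)\J_o/\rho$. By (\ref{blend}) and (\ref{abs}), $G=\Phi G_0+(I-\Phi)G_1$ satisfies
$$\J(G)\le\J(G_0)+\rho\delta\le(1+\alpha-\varepsilon)\J_o,\qquad
\eta(G)\le\Big(1+\frac{c\rho\nu(1+\varepsilon)}{\alpha-2\varepsilon}\Big)(1+\varepsilon)\eta_o .$$
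The Taylor polynomials of $G$ belong to $\Rc$ and converge to $G$ uniformly. From some degree on they satisfy $\J\le(1+\alpha)\J_o$, so that $\eta_\alpha\le\eta(G)$. Letting $\varepsilon\to0$ completes the proof.\done

\pf{p:one}
Since $\mu\ge1$, the assertion is immediate for $\alpha>2$. Let $\alpha\le2$, $\ell=\log(1+\alpha)$ and $L=4/(\pi\ell)$. Then $L>1$, because $\log3<4/\pi$. For $b>0$, define
$$h(b)=\min_{0<w\le1}\{w+b\log(1/w)\}=\begin{cases}b+b\log(1/b),&b\le1,\\ 1,&b\ge1.\end{cases}$$

Let $f$ be admissible in the definition of $\mu$. Put $w=|f|^2/(1+\alpha)$, which lies in $(0,1]$ almost everywhere, and let $\Pi_r=(1-r^2)/|1-rz|^2$ be the Poisson kernel. Jensen's inequality $\log|f(r)|^2\le\oint\Pi_r\log|f|^2$ gives $\oint\Pi_r\log(1/w)\le\ell$. Hence, for every $\lambda>0$,
$$\oint w\ \ge\ \oint h(\lambda\Pi_r)-\lambda\ell .$$
Take $\lambda=(1-r^2)L^2/4$ and substitute $\theta=(1-r)x$. As $r\to1$, $\lambda\Pi_r\to L^2/(1+x^2)$ for each $x$. Fatou's lemma then yields
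\begin{equation}\label{fat}
\liminf_{r\to1}\frac{\mu(r,\alpha)}{1+\alpha}\ \ge\ \frac1{4\pi}\int_{-\infty}^{\infty}h\Big(\frac{L^2}{1+x^2}\Big)dx-\frac{L^2\ell}{4}.
\end{equation}

Note that $h(a^{-2})=\int_{\max(1,a)}^\infty4\tau^{-3}\log\tau\,d\tau$ for $a>0$, and that $\sqrt{t^2-1}\ge t-1/t$ for $t\ge1$. By Fubini's theorem, the integral in (\ref{fat}) equals
$$8\int_1^\infty\sqrt{L^2\tau^2-1}\ \frac{\log\tau}{\tau^3}\,d\tau\ \ge\ 8\int_1^\infty\Big(L\tau-\frac1{L\tau}\Big)\frac{\log\tau}{\tau^3}\,d\tau=8L-\frac{8}{9L}.$$
Substituting the value of $L$ gives
$$\liminf_{r\to1}\mu(r,\alpha)\ge e^\ell\Big(\frac c\ell-\frac{\ell}{18}\Big).$$
Now $e^\ell/\ell\ge1/\ell+1+\ell/2$. The inequality $\coth x\le1/x+x/3$ gives $1/\alpha\le1/\ell-1/2+\ell/12$. Since $e^\ell\le3$ and $c>2/5$,
$$e^\ell\Big(\frac c\ell-\frac\ell{18}\Big)\ \ge\ \frac c\alpha+c\Big(\frac32+\frac{5\ell}{12}\Big)-\frac\ell6\ \ge\ \frac c\alpha+\frac35 .$$
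\done

\pf{p:lower}
The function $k$ in (\ref{kern}) satisfies
\begin{equation}\label{kp}
k(r)=1,\qquad\|k\|_2^2=1-r^2,\qquad |1-k|=r\ \text{ on the circle},\qquad\oint f\bar k=(1-r^2)f(r)\ \ (f\in\Ht).
\end{equation}
Let $g$ denote the $(1,1)$ entry of $G$.

\smallskip\noindent\emph{First row.} As $\J^s(0)=1$, every feasible $G$ has $\J^s(G)\le1+\alpha$. The $(1,1)$ entry $f=1-g(1-k)$ of $A_y$ then satisfies $f(r)=1$ and $\|f\|_\infty^2\le1+\alpha$. Thus $\eta_\alpha\ge(1-r^2)\mu(r,\alpha)$. The estimator with $g=1$ and all other entries zero gives $\eta_o\le(1-r^2)+(1-r^2)^2$, and the assertion follows.

\smallskip\noindent\emph{Other rows.} Put $\varphi=(1-rz)g$ in the second and fourth rows, and $\varphi=(1-g)/d$ in the third. In each case $g\mapsto\varphi$ is a bijection of the scalar functions in $\Rc$. Let
$$E_1=1-\varphi d,\qquad E_2=\varphi qk,\qquad f=E_1+E_2=1-\varphi(1-k).$$
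The $(1,1)$ entries of $(A_y,A_v)$ are $(E_1,E_2)$ in the second row and $(E_2,E_1)$ in the third. In the fourth row, those of $(A_y,A_v,GV)$ are $(E_1,E_2/2,E_2/2)$, and $p/q=1/(2m_v)$. With $m=\min(m_y,m_v)$, it follows in all three cases that
\begin{equation}\label{avg}
m\,\eta(G)\ge\|E_1\|_2^2+(p/q)\|E_2\|_2^2,
\end{equation}
with equality if $g$ is the only non-zero entry of $G$.

Write $\zeta=1-\varphi$, so that $E_1=pk+\zeta d$, $E_2=qk-\zeta qk$ and $f=k+\zeta(1-k)$. When the right-hand side of (\ref{avg}) is expanded, the cross terms add up to $2p\re\oint\zeta(1-k)\bar k$, which vanishes by (\ref{kp}). Also $|d|^2+pq|k|^2=q+p|1-k|^2=q+pr^2$ on the circle. Therefore
\begin{equation}\label{pyth}
\|E_1\|_2^2+\frac pq\|E_2\|_2^2=p(1-r^2)+(q+pr^2)\|\zeta\|_2^2,\qquad \|f\|_2^2=1-r^2+r^2\|\zeta\|_2^2 .
\end{equation}
Thus $m\eta_o=p(1-r^2)$. As $q+pr^2\ge r^2$, (\ref{avg}) and (\ref{pyth}) give
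$$\frac{\eta(G)}{\eta_o}\ge1+\frac1p\Big(\frac{\|f\|_2^2}{1-r^2}-1\Big).$$

The estimator with $\varphi=0$ and all other entries zero has worst-case cost $1$. Hence every feasible $G$ has $\J(G)\le1+\alpha$. Apply Proposition \ref{p:point} with first coordinate vectors for $y_0$, $v_0$, $-d_1$ and $d_2$. The first component of the error is then $f(z_0)$, so $\|f\|_\infty^2\le1+\alpha$. Since $f(r)=1$, it follows that $\|f\|_2^2\ge(1-r^2)\mu(r,\alpha)$.\done

\pf{p:neh}
The distance $d_\infty$ is attained by some $H_{(0)}\in\Hi$, by weak-$*$ compactness, and $d_2$ is attained by the causal part $H_{(1)}$ of $F$. If $d_\infty=0$, take $H=F$. Otherwise, apply Proposition \ref{p:blend} with $T_0=F-H_{(0)}$, $T_1=F-H_{(1)}$ and $\delta=\alpha d_\infty^2$. Then $T=F-H$, where $H=\Phi H_{(0)}+(I-\Phi)H_{(1)}\in\Ht$, and (\ref{blend}) gives both bounds. Since $F$ and $T$ are bounded, $H\in\Hi$.

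For sharpness, take $F=(1-rz)/(r-z)$, which is unimodular on the circle. As $H$ ranges over $\Hi$ (or $\Ht$), $f=(F-H)/F$ ranges over the functions of that space with $f(r)=1$. Hence $d_\infty=1$ and $d_2^2=1-r^2$. The first bound then forces $\|F-H\|_2^2\ge\mu(r,\alpha)d_2^2$. By Proposition \ref{p:one}, any valid constant $C$ satisfies $1+C/\alpha\ge c/\alpha+3/5$ for all $\alpha>0$, so that $C\ge c$.\done

\pf{p:poles}
For every $G$, $A_y(1)=1$. Take $v=1$ and $y=N^{-1/2}\sum_{l<N}z^l$. As $N\to\infty$, $\|A_yy\|_2\to1$ and $A_yy\to0$ weakly. Hence $\J^n(G)\ge1+\varepsilon^2\|G\|_2^2$, while $\J^n(0)=1$. So $G=0$ is the only minimizer.

A constant gain $g$ has $\eta^n=(1-g)^2+g^2+\varepsilon^2g^2\ge1/2$. For $G=r/(1-rz)$ with $r=1-\varepsilon$, one has $A_y=\varepsilon/(1-rz)$ and $\eta^n(G)=\varepsilon(1+r^2)/(1+r)\le\varepsilon$. Proposition \ref{p:upper} with $\kappa^n=2$ gives the bound on $\eta_\alpha$.\done

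\pf{p:relax}
Here $V=\varepsilon^3/W_H$, so that $\|V\|_\infty=V(1)=1/\varepsilon$ and $\|V\|_2^2\le\varepsilon^2$. Proposition \ref{p:point} at $z_0=1$ gives
$$\J^a(G)\ge\J^r(G)\ge\big(|1-G(1)|+|G(1)|/\varepsilon\big)^2\ge1,$$
with equality throughout for $G=0$. As $\eta^r(1)=\varepsilon^2+\|V\|_2^2\le2\varepsilon^2$, the first bound follows from Proposition \ref{p:upper} with $\kappa^r=3$.

Taking $v=0$ and the less favourable sign of $w$ in (\ref{relax}) shows that $\J^a(G)\ge\|G\|_\infty^2\|V\|_\infty^2$. Thus $\J^a(G)\le1+\alpha$ implies $\|G\|_\infty\le\varepsilon\sqrt{1+\alpha}$. In that case $\eta^r(G)\ge\|1-G\|_2^2\ge(1-\varepsilon\sqrt{1+\alpha})^2$. Letting $\varepsilon\to0$ gives $P^a(\alpha)=\infty$.\done

\pf{p:h2}
The estimator $1/H_0$ has squared $\Ht$ norm at most $\varepsilon^{-3}$, so $\eta_o\le2\varepsilon^3$. The estimator $G=1/(1-(1-\varepsilon^2)z)$ satisfies
$$\|1-GH_0\|_2\le\varepsilon,\qquad \gamma\|G\|_\infty=\varepsilon,\qquad \sigma^2\|G\|_2^2\le\varepsilon^4,$$
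so $\J_o\le5\varepsilon^2$.

For any $G$, choosing the less favourable sign of $X$ shows that $\J^h(G)\ge\gamma^2\|G\|_\infty^2$. Every feasible $G$ therefore has $\|G\|_\infty\le M$, where $M=\sqrt{5(1+\alpha)}/\varepsilon^2$. Let $x=1-1/(4M)$. The assumption on $\varepsilon$ gives $\varepsilon^3\le1/(4M)$, so that $0<H_0(x)\le1/(2M)$ and $|1-G(x)H_0(x)|\ge1/2$. Hence
$$\eta^h(G)\ge\|1-GH_0\|_2^2\ge\frac{1-x^2}{4}\ge\frac1{16M}.$$
Dividing by $2\varepsilon^3$ gives the stated bound, and letting $\varepsilon\to0$ gives $P^h(\alpha)=\infty$.\done

\end{document}
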